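# The limits of automatic convexity exploitation in global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global optimization solvers take advantage of much convexity that they never identify. Since identification is NP-hard, one would like a bounding procedure that is valid for all problems and is also fast and tight on those that happen to be convex.

In this paper, we prove that no such procedure exists unless P = NP. For every fixed $\delta\in(0,1]$, it is NP-hard to distinguish cubic polynomials on $[-1,1]^n$ that have minimum $0$ and Hessian within $\delta$ of $2I$ from cubic polynomials whose minimum is at most $-n/\delta$. It is also NP-hard to distinguish convex quartic forms from quartic forms that take negative values. Without any complexity assumption, branch-and-cut needs $2^{\Omega(n)}$ nodes on some convex cubics of the same kind, when each branching condition involves boundedly many variables and bounds come from sum-of-squares certificates of degree up to a small constant times $n$.

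We also determine what functional decomposition can achieve. Every factorable function with $C^2$ primitives and a positive definite Hessian on a compact convex set can be rewritten so that the composition rule proves its convexity there. For an explicit convex quartic in $n$ variables, every such rewriting has length $\exp(\Omega(n^{1/12}))$.

**Key words.** Global optimization – Convexity identification – Factorable programming – Branch-and-cut – Hardness of approximation

## 1. Introduction

A global optimization solver must prove a lower bound, and it is not normally told whether its input is convex. It may therefore spend much effort on a problem that a local method has already solved.

Tawarmalani and Sahinidis [26] showed that this effort can often be avoided without identifying convexity. If convexity follows from the usual composition rule, then outer approximation of the decomposed problem exploits it automatically. The same rule underlies disciplined convex programming [11] and extended formulations for mixed-integer convex programs [17]. For the remaining functions, [26] lets the modeler declare convexity. In one of its examples, the declaration reduces the search from 1793 nodes to 35.

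Deciding convexity has since been proved NP-hard for quartic forms [2] and for cubics over a box [1]. On the other hand, polynomials that are promised to be convex can be approximately minimized over polyhedra in polynomial time [25]. These results do not say whether the declaration is needed. A solver does not have to decide convexity. It only has to return a bound that is valid for every input and tight for convex input, that is, to be robust in the sense of Raghavan and Spinrad [20]. The basic sum-of-squares bound is known to fail this test [6, 22]. We ask whether any efficient procedure passes it.

In Section 2, we prove that none does unless P = NP. The hard convex instances are cubics on $[-1,1]^n$ that are minimized at the center and whose Hessian differs from $2I$ by at most a prescribed constant $\delta$. No valid polynomial-time procedure brings the gap on all of them below $n/\delta$. Unless NP = coNP, such bounds do not even have short certificates. We also prove that separating convex quartic forms from forms with negative values is NP-hard. These results imply the NP-hardness of both identification problems above. The closest earlier statement that we know of needs the exponential time hypothesis. Under that hypothesis, the hardness of the $2\to4$ norm [3] and a convexity criterion of Blekherman [6] together give a quasi-polynomial time lower bound for the problem on forms.

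In Section 3, we prove an unconditional counterpart for branch-and-cut. It covers branching on conditions in boundedly many variables, together with local cuts and semidefinite relaxations of order up to a small multiple of $n$. On some sparse convex cubics, these methods need $2^{\Omega(n)}$ nodes. With the declaration, one cut suffices.

In Section 4, we return to the composition rule. We prove that, after rewriting, it recognizes every smooth factorable function with a positive definite Hessian on a compact convex set. The related representation theorems of Helton and Nie [15] and Scheiderer [23] concern semialgebraic sets and use projection. Ours allows transcendental primitives and produces a formula. We then show that, for one explicit convex quartic, every decomposition into convex constraints of bounded dimension has size $\exp(\Omega(n^{1/12}))$. Bounds of this type were known for polyhedral approximations of spectrahedra [7, 9], while convex quadratics have small polyhedral approximations [4].

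## 2. Hardness of exploiting convexity without identifying it

Let $B_n=[-1,1]^n$. We write $|x|$ for the Euclidean norm and $\|A\|$ for the spectral norm. For $0<\delta\le1$, a *$\delta$-cubic* is a polynomial
$$h(x)=|x|^2+p(x),$$
where $p$ is a cubic form with $\|\nabla^2p(x)\|\le\delta$ on $B_n$. A $\delta$-cubic is strongly convex on $B_n$. Its minimum is $0$, and the gradient cut at the origin proves this once convexity is known.

We use one elementary estimate twice. Let $P$ be a cubic form with $|P|\le c$ on $B_n$, and let $\check P$ be the symmetric trilinear form with $\check P(x,x,x)=P(x)$. The polarization identity
$$48\,\check P(u_1,u_2,u_3)=\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,P(\sigma_1u_1+\sigma_2u_2+\sigma_3u_3)$$
gives
$$|\check P(u_1,u_2,u_3)|\le \tfrac92c\qquad\text{for }u_1,u_2,u_3\in B_n. \tag{1}$$

By saying that it is NP-hard to distinguish case (a) from case (b), we mean that a polynomial-time reduction maps satisfiable Boolean formulas to (a) and unsatisfiable ones to (b).

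### 2.1. A trilinear form built from parity equations

**Lemma 1 (Håstad [14]).** *Fix $\varepsilon\in(0,1/4)$. Consider systems of equations $a_ia_ja_k=b$ in variables with values $\pm1$, where each equation has three distinct variables and a right-hand side $b=\pm1$. It is NP-hard to distinguish the following cases:*

*(a) some assignment satisfies at least a fraction $1-\varepsilon$ of the equations;*

*(b) no assignment satisfies more than a fraction $\frac12+\varepsilon$ of them.*

Choose an equation uniformly at random and list its variables in random order as $(i_1,i_2,i_3)$. The form $P(a)=\mathbb E[b\,a_{i_1}a_{i_2}a_{i_3}]$ is odd and affine in each variable. In case (b), it therefore satisfies $|P|\le2\varepsilon$ on the box.

Now give each variable as many copies as it has occurrences, and replace each $i_q$ by an independent random copy. Let $V$ be the set of copies. Each $i_q$ is then uniform on $V$. Averaging over copies and applying (1), we obtain in case (b)
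$$\bigl|\mathbb E[b\,u_1(i_1)u_2(i_2)u_3(i_3)]\bigr|\le9\varepsilon\,\|u_1\|_\infty\|u_2\|_\infty\|u_3\|_\infty \tag{2}$$
for all $u_1,u_2,u_3:V\to\mathbb R$.

To control a Hessian, we need such a bound when two of the three arguments are bounded only in mean square. That bound fails if, for example, a small satisfiable subsystem is disconnected from the rest. The next construction removes this difficulty. Its pattern of overlaps is that of the direct sum test [8], and its analysis is in the spirit of small-set expansion in Johnson graphs [16].

Fix an integer $m$. The new variables are indexed by the *words* $w\in V^{3m}$, so there are $n=|V|^{3m}$ of them. Draw the following independently:

- $m$ equations $(b^l,i_1^l,i_2^l,i_3^l)$, $l=1,\dots,m$, as above;
- three uniform blocks $r_{12},r_{13},r_{23}\in V^m$;
- three uniform permutations $\pi_1,\pi_2,\pi_3$ of the $3m$ positions.

Put $b=b^1\cdots b^m$ and
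$$w_1=\pi_1(i_1^1,\dots,i_1^m,r_{12},r_{13}),\quad w_2=\pi_2(i_2^1,\dots,i_2^m,r_{12},r_{23}),\quad w_3=\pi_3(i_3^1,\dots,i_3^m,r_{13},r_{23}).$$
For any fixed permutations, each $w_q$ is uniform on $V^{3m}$. Regarding vectors in $\mathbb R^n$ as functions of words, define
$$T(u,v,x)=\mathbb E[b\,u(w_1)v(w_2)x(w_3)],\qquad \|u\|_2^2=\mathbb E[u(w_1)^2]=|u|^2/n.$$
The trilinear form $T$ is symmetric. For fixed $m$, its rational coefficients can be computed in polynomial time.

**Proposition 1.** *In case (a), there is $x\in\{\pm1\}^n$ with $T(x,x,x)\ge(1-2\varepsilon)^m$.*

*Proof.* Extend the assignment to the copies, and let $x(w)$ be the product of its values on the letters of $w$. Each block occurs in two words and cancels in $x(w_1)x(w_2)x(w_3)$. After multiplication by $b$, there remain $m$ independent factors, each with mean at least $1-2\varepsilon$. □

**Proposition 2.** *In case (b), for every $K>0$ and all $u,v,x\in\mathbb R^n$,*
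$$|T(u,v,x)|\le\Bigl(2(2/3)^{m/4}+\frac{2\sqrt m}{K}+9\cdot64^mK^2\varepsilon\Bigr)\|u\|_2\|v\|_2\|x\|_\infty .$$

*Proof.* Normalize the three norms to $1$. Let $\sigma_j(w)$ be the root mean square of $u$ over the words that agree with $w$ outside position $j$. It does not depend on the $j$th letter, and $\|\sigma_j\|_2=1$. Call position $j$ *heavy* at $w$ if $|u(w)|>K\sigma_j(w)$. If all other letters are fixed and the $j$th is uniform, then $j$ is heavy with probability at most $K^{-2}$.

Let $H(w)$ be the set of heavy positions. Define $\sigma'_j$ and $H'$ in the same way from $v$.

Consider first the event $|H(w_1)|\ge m/2$. Let $J$ be the set of positions of $w_1$ occupied by $r_{13}$. We split the event into two parts.

Let $\mathcal E_1$ be the part on which $H(w_1)$ meets $J$. Condition on everything except $r_{13}$. Then $w_2$ is fixed, and each of the $m$ positions in $J$ is heavy with probability at most $K^{-2}$. Hence $\mathbb E[v(w_2)^2\mathbf 1_{\mathcal E_1}]\le m/K^2$.

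Let $\mathcal E_2$ be the part on which $H(w_1)$ misses $J$. The word $w_1$ is independent of $\pi_1$. Given $w_1$, the set $J$ is thus a uniform $m$-subset of the $3m$ positions, and it misses a given set of size $t$ with probability at most $(2/3)^t$. Hence $\mathbb E[u(w_1)^2\mathbf 1_{\mathcal E_2}]\le(2/3)^{m/2}$.

By the Cauchy–Schwarz inequality,
$$\mathbb E\bigl[|u(w_1)v(w_2)|\,\mathbf 1_{|H(w_1)|\ge m/2}\bigr]\le\frac{\sqrt m}{K}+(2/3)^{m/4}.$$
Using $r_{23}$ in place of $r_{13}$ gives the same bound for the event $|H'(w_2)|\ge m/2$.

The rest of $T(u,v,x)$ is a sum of at most $64^m$ terms
$$\mathbb E\bigl[b\cdot u(w_1)\mathbf 1_{H(w_1)=A}\cdot v(w_2)\mathbf 1_{H'(w_2)=A'}\cdot x(w_3)\bigr], \tag{3}$$
where $A$ and $A'$ are sets of fewer than $m/2$ positions. Fix $A$, $A'$ and the permutations. There is an index $l$ such that $i_1^l$ occupies a position $j\notin A$ of $w_1$ and $i_2^l$ occupies a position $j'\notin A'$ of $w_2$.

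Condition on everything except equation $l$. The last three factors in (3) become functions of $i_1^l$, $i_2^l$ and $i_3^l$, respectively. They are bounded in absolute value by $K\sigma_j(w_1)$, $K\sigma'_{j'}(w_2)$ and $1$, and the conditioning fixes these bounds. By (2), the conditional expectation is at most $9\varepsilon K^2\sigma_j(w_1)\sigma'_{j'}(w_2)$ in absolute value. Another application of Cauchy–Schwarz bounds the absolute value of (3) by $9\varepsilon K^2$. □

Given $\eta>0$, choose first $m$ large, then $K$ large, and finally $\varepsilon$ small. All three depend only on $\eta$. Propositions 1 and 2 then give
$$\begin{aligned}&\text{in case (a):}&&T(x,x,x)\ge\tfrac12\ \text{ for some }x\in\{\pm1\}^n;\\ &\text{in case (b):}&&|T(u,v,x)|\le\eta\,\|u\|_2\|v\|_2\|x\|_\infty\ \text{ for all }u,v,x.\end{aligned} \tag{4}$$

### 2.2. Cubic programs over a box

**Theorem 1.** *Fix $\delta\in(0,1]$. Given a cubic form $p$ in $n$ variables with rational coefficients, let $h(x)=|x|^2+p(x)$. It is NP-hard to distinguish the following cases:*

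*(a) $\min_{B_n}h\le-n/\delta$;*

*(b) $h$ is a $\delta$-cubic.*

*Proof.* Choose an integer $\lambda\ge2+2/\delta$ and apply (4) with $\eta=\delta/(6\lambda)$. Let $p(x)=-\lambda n\,T(x,x,x)$. In case (a), some vertex of the box has $h(x)\le n-\lambda n/2\le-n/\delta$. In case (b), for all $x\in B_n$ and $u\in\mathbb R^n$,
$$|u^{\mathsf T}\nabla^2p(x)u|=6\lambda n\,|T(u,u,x)|\le6\lambda\eta\,|u|^2=\delta|u|^2. \qquad\square$$

Call an algorithm *valid* if, whenever it halts on a cubic polynomial, its output is a lower bound for that polynomial on $B_n$. Nothing is assumed about its running time or accuracy on nonconvex input.

**Corollary 1.** *Fix $\delta\in(0,1]$.*

*(i) Unless P = NP, no valid algorithm returns a bound greater than $-n/\delta$ in polynomial time on every rational $\delta$-cubic.*

*(ii) Unless NP = coNP, no sound proof system with polynomial-time checkable proofs has polynomial-length proofs of $\min_{B_n}h>-n/\delta$ for every rational $\delta$-cubic $h$.*

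*Proof.* For (i), run the algorithm on an instance from Theorem 1 and stop it at its polynomial time limit. It returns a bound greater than $-n/\delta$ exactly in case (b). For (ii), the proofs would be polynomial-length certificates of unsatisfiability. □

*Remark 1.* The degree cannot be lowered, since convex quadratics can be both identified and minimized over a box in polynomial time.

*Remark 2.* In case (a), the origin is a strict local minimum that is not global. Thus $h$ is not quasiconvex, pseudoconvex or invex on $B_n$. More generally, every property that holds for all $\delta$-cubics and excludes nonglobal strict local minima is coNP-hard to test.

### 2.3. Quartic forms

The box can be removed at the cost of one degree.

**Theorem 2.** *Given a quartic form $F$ with rational coefficients, it is NP-hard to distinguish the following cases:*

*(a) $F$ takes a negative value;*

*(b) $F$ is convex on the whole space.*

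*Proof.* Apply (4) with $\eta=10^{-6}$. Introduce one more variable $x_0$ and put
$$X=x_0^2+x(w_1)^2+x(w_2)^2+x(w_3)^2,\qquad F(x_0,x)=\mathbb E[X^2]-34\,x_0\,T(x,x,x).$$
In case (a), some $x\in\{\pm1\}^n$ has $F(1,x)\le16-17<0$.

In case (b), fix a point $(x_0,x)$ and a direction $(u_0,u)$. Define $U$ from $(u_0,u)$ as $X$ was defined from $(x_0,x)$. The second derivative of $|y|^4$ in a direction $v$ is at least $4|y|^2|v|^2$. The second directional derivative of $F$ is therefore at least
$$4\,\mathbb E[XU]-204\,\bigl(|x_0T(u,u,x)|+|u_0T(x,x,u)|\bigr). \tag{5}$$

Write $x=x'+x''$, where $x'$ keeps the coordinates of absolute value at most $|x_0|/\sqrt\eta$. Apply (4) to $x'$, and use $|x_0x''(w)|\le\sqrt\eta\,x(w)^2$ for the other part. This gives
$$|x_0T(u,u,x)|\le\sqrt\eta\;\mathbb E\bigl[x_0^2u(w_1)^2+x(w_3)^2|u(w_1)u(w_2)|\bigr]\le\sqrt\eta\;\mathbb E[XU].$$
Exchanging the point and the direction gives the same bound for $|u_0T(x,x,u)|$. Hence (5) is at least $(4-408\sqrt\eta)\,\mathbb E[XU]\ge0$. □

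*Remark 3.* Unless P = NP, no class of quartic forms that contains the convex forms and is contained in the nonnegative forms has a polynomial-time membership test. Adding the squared norm to $F$ also shows that it is NP-hard to distinguish quartic polynomials that are unbounded below from strongly convex ones with minimum $0$.

## 3. Branch-and-cut on convex cubic programs

We now prove an exponential lower bound that needs no complexity assumption.

### 3.1. A model of branch-and-cut

Let $1\le k\le d$. A *$(k,d)$-tree* proving $h\ge\gamma$ on $B_n$ is a finite binary tree of the following kind. Each internal node branches on whether some condition in at most $k$ variables holds or fails. Each leaf carries an identity of functions on $B_n$,
$$h-\gamma=\sum_j\phi_js_j^2. \tag{6}$$
Here each $s_j$ is a sum of functions of at most $d$ variables each. Each $\phi_j$ depends on a set $J_j$ of at most $d$ variables. It must be nonnegative at all points of $B_n$ that satisfy those conditions on the path whose variables lie in $J_j$.

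The model allows branching on original variables and on auxiliary variables that stand for subexpressions in at most $k$ variables. By linear programming duality, (6) covers polyhedral relaxations whose cuts are each derived from at most $d$ original variables and the branching conditions on them. These include termwise envelopes and reformulation-linearization cuts of degree at most $d$. It also covers sum-of-squares certificates of degree at most $d$ over the box of a node. A domain reduction step proved by such a certificate counts as a branching with one child fathomed.

### 3.2. The instances

Fix an integer $\Delta$. A *random system* consists of $\Delta n$ independent uniform triples $c\subset\{1,\dots,n\}$ with independent uniform signs $b_c$. Write $x^c=\prod_{i\in c}x_i$. We use two known results.

**Lemma 2 (Grigoriev [12], Schoenebeck [24]).** *For each $\Delta$ there is $\alpha>0$ such that the following holds with probability $1-o(1)$. There is a linear functional $\tilde{\mathbb E}$ on the functions on $\{\pm1\}^n$ with $\tilde{\mathbb E}[1]=1$ and*
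$$\tilde{\mathbb E}[s^2]\ge0,\qquad\tilde{\mathbb E}[b_cx^cs]=\tilde{\mathbb E}[s]$$
*for every polynomial $s$ of degree at most $\alpha n$ and every triple $c$ of the system.*

**Lemma 3 (Lemma 3.3 in [5]).** *Let $A$ be a symmetric matrix with zero diagonal whose rows have $\ell_1$ norm at most $D$, and let $0<a\le D$. Suppose that $|u^{\mathsf T}Av|\le a|u||v|$ for all $0/1$ vectors $u,v$ with disjoint supports. Then $\|A\|=O(a(1+\log(D/a)))$.*

**Proposition 3.** *For every $\eta>0$ there is $\Delta$ such that, for all large $n$, the following holds with probability at least $1/2$. The random system has a subsystem $\mathcal C$ of at least $\Delta n/2$ triples for which $p(x)=\sum_{c\in\mathcal C}b_cx^c$ satisfies $\|\nabla^2p(x)\|\le\eta\Delta$ on $B_n$.*

*Proof.* Take $\Delta$ large. Obtain $\mathcal C$ by deleting every triple that contains an index lying in more than $6\Delta$ triples. By Chebyshev's inequality, a given triple is deleted with probability at most $1/\Delta$. Thus $|\mathcal C|\ge\Delta n/2$ with probability at least $1-2/\Delta$.

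Two further properties hold with probability $1-o(1)$. First, $|p|\le2\sqrt\Delta\,n$ on $B_n$. For the full system, Hoeffding's inequality shows that this bound fails at a given vertex with probability at most $2e^{-2n}$. A union bound and multilinearity extend it to the box. It passes to $p$ because the deletion amounts to setting some coordinates to zero.

Second, every set of $s\le\Delta^{-1/3}n$ indices meets at most $\Delta^{3/4}s$ triples in two or more elements. For a given set, the expected number of such triples is at most $3\Delta s^2/n$. The Chernoff bound gives a failure probability of at most
$$(3e\Delta^{1/4}s/n)^{\Delta^{3/4}s}\le(s/n)^{\Delta^{3/4}s/5}\le(s/n)^{2s}.$$
There are at most $(en/s)^s$ such sets, and the sum of $(es/n)^s$ over $1\le s\le\Delta^{-1/3}n$ is $o(1)$.

Now let $x\in B_n$ and $A=\nabla^2p(x)$. The diagonal of $A$ is zero, and its rows have $\ell_1$ norm at most $12\Delta$. Let $u,v$ be the indicator vectors of disjoint sets of sizes $s_1\le s_2$, and put $s=s_1+s_2$.

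If $s\le\Delta^{-1/3}n$, the second property gives $|u^{\mathsf T}Av|\le2\Delta^{3/4}s$. Otherwise, the first property and (1) give $|u^{\mathsf T}Av|\le54\sqrt\Delta\,n\le54\Delta^{5/6}s$. In both cases $|u^{\mathsf T}Av|\le108\Delta^{5/6}s_2$. The row sums also give $|u^{\mathsf T}Av|\le12\Delta s_1$. Taking the geometric mean,
$$|u^{\mathsf T}Av|\le36\Delta^{11/12}|u||v|.$$
Lemma 3 yields $\|A\|=O(\Delta^{11/12}\log\Delta)$, which is at most $\eta\Delta$ for large $\Delta$. □

### 3.3. The size of the tree

**Theorem 3.** *For every $\delta\in(0,1]$ there is $\beta>0$ such that, for all large $n$, some $\delta$-cubic $h$ with $n$ variables and $O_\delta(n)$ monomials has the following property. If $k\le d\le\beta n$ and $\gamma>-n/\delta$, then every $(k,d)$-tree proving $h\ge\gamma$ has at least $2^{\beta n/k}$ leaves.*

*Proof.* Take $\eta=\delta^2/4$ and a system that satisfies both Lemma 2 and Proposition 3. Put $\beta=\alpha/3$ and
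$$h(x)=|x|^2-\frac{\delta}{\eta\Delta}\,p(x).$$
This is a $\delta$-cubic. From now on, restrict all functions to $\{\pm1\}^n$. A nonnegative function of at most $\alpha n$ variables is the square of a function of the same variables, so $\tilde{\mathbb E}$ is nonnegative on it.

Suppose that the tree has fewer than $2^{\beta n/k}$ leaves. We walk down from the root by the halving argument of [19]. We maintain a partial assignment $\rho$, initially empty, whose indicator function satisfies
$$\tilde{\mathbb E}[\mathbf 1_\rho]>0,\qquad\tilde{\mathbb E}[\mathbf 1_\rho\chi]=0 \tag{7}$$
whenever $\chi$ indicates the violation of a condition on the path so far.

At an internal node, let $\chi_1$ and $\chi_2=1-\chi_1$ indicate the two branches. If $\tilde{\mathbb E}[\mathbf 1_\rho\chi_i]=0$ for one branch, take the other and keep $\rho$. Otherwise, take a branch with at most half of the remaining leaves. Extend $\rho$ to the variables of the condition so that it selects this branch and $\tilde{\mathbb E}[\mathbf 1_\rho]$ stays positive. This is possible because $\mathbf 1_\rho\chi_i$ is the sum of the indicators of such extensions. The earlier equations in (7) persist, since $\mathbf 1_\rho$ only decreases. There are at most $\beta n/k$ extensions, so $\rho$ never fixes more than $\beta n$ variables.

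At the leaf, consider a term $\phi s^2$ of (6), where $\phi$ depends on the set $J$. Summing over the assignments $\tau$ to $J$ gives
$$\tilde{\mathbb E}[\mathbf 1_\rho\phi s^2]=\sum_\tau\phi(\tau)\,\tilde{\mathbb E}[(\mathbf 1_\rho\mathbf 1_\tau s)^2].$$
Each polynomial $\mathbf 1_\rho\mathbf 1_\tau s$ has degree at most $\alpha n$, so the terms with $\phi(\tau)\ge0$ are nonnegative. If $\phi(\tau)<0$, then $\tau$ violates a condition on the path, and (7) gives $\tilde{\mathbb E}[\mathbf 1_\rho\mathbf 1_\tau]=0$. The Cauchy–Schwarz inequality for $\tilde{\mathbb E}$, applied to $\mathbf 1_\rho\mathbf 1_\tau$ and $s^2$, shows that this term vanishes. Therefore $\tilde{\mathbb E}[\mathbf 1_\rho(h-\gamma)]\ge0$.

On the other hand, $|x|^2=n$ on $\{\pm1\}^n$, and Lemma 2 gives
$$\frac{\tilde{\mathbb E}[\mathbf 1_\rho h]}{\tilde{\mathbb E}[\mathbf 1_\rho]}=n-\frac{\delta}{\eta\Delta}|\mathcal C|\le n-\frac{2n}{\delta}\le-\frac n\delta<\gamma.$$
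This is a contradiction. □

## 4. Recognizing convexity via recursive functional compositions

The composition rule states that a convex non-decreasing function of convex functions is convex. We need only the following instance:
$$f=\lambda(f_1+f_2)+g(f_1-f_2),\qquad g:\mathbb R\to\mathbb R\text{ convex and }\lambda\text{-Lipschitz}. \tag{8}$$
The outer function is convex and non-decreasing in both arguments.

Call a function on $\mathbb R^n$ *composed* if it is obtained from affine functions by finitely many steps (8). Sums and nonnegative multiples arise with $g=0$. Maxima arise with $\lambda=1/2$ and $g(t)=|t|/2$.

By monotonicity, replacing each step with the inequality $\phi\ge\lambda(\phi_1+\phi_2)+g(\phi_1-\phi_2)$ describes the epigraph exactly. The outer approximation scheme of [26] thus applies to a composed function using only tangents to univariate convex functions.

### 4.1. Completeness of the composition rule

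Let $X\subset\mathbb R^n$ be compact and convex. A function is *factorable* on $X$ if it is the last term of a finite sequence that starts with the coordinates and in which each further term is one of the following:

- an affine combination of earlier terms;
- a product of two earlier terms;
- $g(v)$, where $v$ is an earlier term and $g$ is a univariate $C^2$ function on a neighborhood of $v(X)$.

The functions $g$ need not be convex or monotone. Products can be eliminated by the identity $4uv=(u+v)^2-(u-v)^2$.

The next proof refines Hartman's argument [13] that differences of convex functions are closed under composition.

**Proposition 4.** *Let $h$ be factorable on $X$, and let $\nabla^2h(x^0)$ be positive definite at some $x^0\in X$. Then $h$ agrees near $x^0$ with a composed function in which every $g$ is differentiable.*

*Proof.* Take $x^0=0$. Call a function *good* if it agrees near $0$ with a composed function in which every $g$ is differentiable. Good functions form a convex cone. The square of a linear form $\ell$ is good: in (8), take $f_1=\ell/2$ and $f_2=-\ell/2$, and let $g$ be $t^2$ continued by tangents outside $[-1,1]$. Hence convex quadratics are good.

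Write $u\preceq v$ if $v-u+\varepsilon|x|^2$ is good for every $\varepsilon>0$. Write $u\sim v$ if both $u\preceq v$ and $v\preceq u$. The relation $\preceq$ is transitive and respects sums and positive multiples. Moreover, if $Q$ is a quadratic form and $u\preceq v+\tau Q$ for all $\tau>0$, then $u\preceq v$.

For a $C^2$ function $u$ with $u(0)=0$, let $\ell$ and $q$ be its linear and quadratic Taylor terms, and let $r=u-\ell$. We claim that every term of the sequence, after subtraction of its value at $0$, satisfies
$$\text{(i)}\ \ r\sim q,\qquad\qquad\text{(ii)}\ \ r^2\preceq0.$$

The functions satisfying (i) form a vector space that contains the linear forms. If $u$ satisfies (i), and $g$ is differentiable and convex near $0$ with $g(0)=g'(0)=0$, then
$$0\preceq g(u). \tag{9}$$
Indeed, (i) shows that $f_1=M|x|^2+u/2$ and $f_2=M|x|^2-u/2$ are good for some $M$. Given $\lambda>0$, restrict $g$ to an interval around $0$ on which $|g'|\le\lambda$, and continue it by tangents. Then (8) shows that $2\lambda M|x|^2+g(u)$ is good. Since $\lambda$ is arbitrary, (9) follows.

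We prove the claim by induction along the sequence. It holds for the coordinates. It is preserved by scalar multiples, and by sums because (9) gives
$$(r_1+r_2)^2=2r_1^2+2r_2^2-(r_1-r_2)^2\preceq0.$$

Suppose now that $u$ satisfies (i) and (ii). Applying (9) to the squares of $\tau\ell\pm r$ gives, for every $\tau>0$,
$$0\preceq\tau\ell^2\pm2\ell r+r^2/\tau\preceq\tau\ell^2\pm2\ell r.$$
Thus $\ell r\sim0$. Also $r^2\sim0$, by (ii) and (9). Therefore $u^2\sim\ell^2$.

Consider $g(u)$ for a $C^2$ function $g$. Subtracting a constant and a multiple of $u$, we may assume $g(0)=g'(0)=0$. Put $\kappa=g''(0)/2$. For every $\tau>0$, the three functions
$$\tau t^2\pm\bigl(g(t)-\kappa t^2\bigr),\qquad\tau t^2-g(t)^2$$
are convex near $0$ and vanish there together with their first derivatives. By (9) and $u^2\sim\ell^2$,
$$\pm\bigl(g(u)-\kappa\ell^2\bigr)\preceq\tau\ell^2,\qquad g(u)^2\preceq\tau\ell^2.$$
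Since $\tau$ is arbitrary, $g(u)\sim\kappa\ell^2$ and $g(u)^2\preceq0$. These are (i) and (ii) for $g(u)$, whose linear term is zero and whose quadratic term is $\kappa\ell^2$. The claim follows.

Finally, apply (i) to $u=h-h(0)$. For small $\varepsilon>0$, the function $h$ is the sum of the good function $r-q+\varepsilon|x|^2$ and the convex quadratic $h(0)+\ell+q-\varepsilon|x|^2$. □

**Theorem 4.** *Let $h$ be factorable on a compact convex set $X$, with $\nabla^2h$ positive definite at every point of $X$. Then $h$ coincides on $X$ with a composed function.*

*Proof.* Fix $x^0\in X$. By Proposition 4, $h$ agrees with a composed function $F$ on an open neighborhood $N$ of $x^0$. Let $\rho>0$. In each step of $F$, keep $g$ unchanged within distance $\rho$ of the value that its argument takes at $x^0$, and continue it by tangents. Call the result $F_\rho$.

The function $F_\rho$ is composed and agrees with $F$ near $x^0$. Each $g$ has only decreased, so monotonicity of the outer functions gives $F_\rho\le F$ everywhere.

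As $\rho\to0$, each modified $g$ converges to a tangent line, uniformly on compact sets. By the chain rule, $F_\rho$ converges uniformly on $X$ to the tangent plane of $h$ at $x^0$. Since $h$ is strictly convex, it exceeds this plane by a positive margin on the compact set $X\setminus N$. For small $\rho$, we therefore have $F_\rho\le h$ on all of $X$, with equality near $x^0$.

Finitely many such neighborhoods of equality cover $X$. The maximum of the corresponding functions is composed and equals $h$ on $X$. □

*Remark 4.* The function $\log(e^{x_1}+\dots+e^{x_n})$ is given in [26] as one that the rule does not recognize. It equals $x_n+\log(1+\sum_{i<n}e^{x_i-x_n})$. The second term has a positive definite Hessian as a function of the $n-1$ differences. Theorem 4 therefore shows that, on any given box, the rule does recognize another formula for this function.

### 4.2. The size of a decomposition

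An *$(R,r)$-formulation* of a function describes its epigraph as the projection of a set defined by linear equations and $R$ constraints $A_j\zeta\in C_j$. Each $A_j$ is an affine map into $\mathbb R^r$, and each $C_j\subseteq\mathbb R^r$ is an arbitrary convex set. Lifted polyhedral approximations have $r=1$. A composed function with $L$ steps, restricted to $B_n$, has an $(L+n+1,2)$-formulation.

Let $n=m^2$, and identify $B_n$ with a box of $m\times m$ matrices $Z$. The quartic
$$h(Z)=\operatorname{tr}\bigl((Z^{\mathsf T}Z)^2\bigr)$$
is the fourth power of the Schatten 4-norm and is therefore convex. The following proof combines the factorization method of [27, 10] with hypercontractivity, which Fawzi [9] used for polyhedral approximations of the semidefinite cone.

**Theorem 5.** *Let $\varphi$ be a convex function on $B_n$ with $\frac12h-m^3\le\varphi\le h+m^3$. Every $(R,r)$-formulation of $\varphi$ satisfies*
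$$(r+1)(\log8R)^{3/2}\ge m^{1/4}/120.$$

*Proof.* Let $Z\in\{\pm1\}^{m\times m}$ and $y=(s,t)\in\{\pm1\}^{2m}$ be independent and uniform, and put $z=s^{\mathsf T}Zt$. Since $\mathbb E[h(Z)]=2m^3-m^2$, the set $G$ of sign matrices with $h(Z)\le4m^3$ has probability at least $1/2$.

For every real matrix $Z$, the tangent to the fourth power at $m^{3/4}$ gives
$$h(Z)\ge(z/m)^4\ge4m^{5/4}z-3m^3.$$
Thus, for each $y$, the affine function $\gamma+3m^3-2m^{5/4}z$ is nonnegative at all points $(Z,\gamma)$ of the epigraph of $\varphi$. The epigraph contains $(Z,5m^3)$ for $Z\in G$. Evaluating there and dividing by $8m^3$, we obtain a nonnegative matrix
$$S(Z,y)=1-\frac{z}{4m^{7/4}},\qquad Z\in G.$$
Changing the sign of $s$ shows that $S\le2$. Set $S=0$ for $Z\notin G$. For every sign matrix, $\mathbb E_y[z]=0$ and $\mathbb E_y[z^2]=m^2$. Hence
$$\mathbb E[S]\le1,\qquad|\mathbb E[zS]|\ge m^{1/4}/8. \tag{10}$$

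Work in the affine hull of the lifted set. There the $R$ constraint sets have a common interior point. By [21, Corollary 16.4.1], an affine function that is nonnegative on their intersection is a sum of $R$ affine functions, the $j$th being nonnegative on the $j$th set. That summand is bounded below on a fiber of $A_j$, so it is an affine function of $A_j\zeta$. Choosing one lifted point above each $(Z,5m^3)$, we obtain
$$S=S_1+\dots+S_R,\qquad0\le S_j\le2,\qquad\operatorname{rank}S_j\le r+1.$$

Put $q=\log8R\ge2$. Suppose that a function $f$ on a discrete cube satisfies $\mathbb E|f|\le\nu$ and $|f|\le8R\nu$. Let $f_k$ be its Fourier part of degree $k$. Then
$$\|f_k\|_2\le e\,q^{k/2}\nu. \tag{11}$$
Indeed, Hölder's inequality gives $\|f_k\|_2^2\le\|f\|_{q/(q-1)}\|f_k\|_q$. The first factor is at most $(8R)^{1/q}\nu=e\nu$. The second is at most $(q-1)^{k/2}\|f_k\|_2$ by hypercontractivity [18, Theorem 9.21].

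Fix $j$ and let $\mu(Z)=\mathbb E_y[S_j(Z,y)]+1/R$. Among the normalized rows $S_j(Z,\cdot)/\mu(Z)$, choose a basis $(b_l)$ of their span with the largest determinant in absolute value. Cramer's rule gives a sum of at most $r+1$ terms,
$$S_j(Z,y)=\sum_la_l(Z)b_l(y),\qquad|a_l|\le\mu\le3,\quad0\le b_l\le2R,\quad\mathbb E[b_l]\le1.$$

The mean $\mathbb E[z\,a_lb_l]$ is the inner product of the matrices $\mathbb E[a_lZ]$ and $\mathbb E[b_l\,st^{\mathsf T}]$. Their entries are Fourier coefficients of degree $1$ and $2$, respectively. Apply (11) to $a_l$ with $\nu=\mathbb E[\mu]\ge1/R$, and to $b_l$ with $\nu=1$. This yields
$$|\mathbb E[zS_j]|\le e^2(r+1)q^{3/2}\bigl(\mathbb E[S_j]+1/R\bigr).$$
Summing over $j$ and using (10), we get $m^{1/4}/8\le2e^2(r+1)q^{3/2}$. Since $16e^2<120$, the theorem follows. □

*Remark 5.* Theorems 4 and 5 both apply to $\varphi(Z)=h(Z)+\sum_{i,j}Z_{ij}^2$. This quartic coincides with a composed function on $B_n$, but every such function has $\exp(\Omega(n^{1/12}))$ steps. In contrast, $h(Z)=\min\{\operatorname{tr}Y^2\mid Y-Z^{\mathsf T}Z\text{ is positive semidefinite}\}$ gives a semidefinite formulation of polynomial size.

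## 5. Conclusions

A declaration of convexity gives a global solver information that, in the worst case, it can neither recover efficiently nor do without, unless P = NP. This holds for cubics over a box with Hessians arbitrarily close to $2I$, and for quartic forms. For the branch-and-cut methods of Section 3, the loss is exponential unconditionally. For smooth factorable functions with positive definite Hessians on compact convex sets, the composition rule is expressive enough, but the formulas it requires can be very long.

These are worst-case results and are consistent with the practical gains reported in [26]. They support retaining a construct through which the modeler can declare convexity. We leave open whether Theorem 3 extends to branching on arbitrary hyperplanes, and whether a bound like that of Theorem 5 holds for $\delta$-cubics.
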